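# HOW MANY GREY LEVELS DOES THE GIBBS SAMPLER NEED? CONVERGENCE THRESHOLDS IN BAYESIAN IMAGE RESTORATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gibbs sampler for restoring an $N$-pixel image under a Gaussian pairwise-difference prior converges in $O(N\log N)$ iterations when pixels take values in $[0,1]$, whatever the smoothing parameter $\gamma$, the noise level $\sigma$ and the data. We ask how many equally spaced grey levels $q$ are needed to keep this behaviour for all data. On planar grids, $q-1\ge C\gamma$ suffices for every $\sigma$, with $C$ an absolute constant. On large tori of dimension $d\ge3$ there is a sharp threshold at
$$q\sim\frac{\gamma}{\pi}\sqrt{\frac{\log(\gamma\sigma)}{G}}$$
as $\gamma\sigma\to\infty$ with $\log(\gamma\sigma)\le\gamma^2/(16G)$, where $G$ is the lattice Green function at the origin. The lower bounds hold for even $q$ on tori of even side. Below the threshold, or for $q-1\le3\gamma/4$ in the plane, a uniformly mid-grey observation forces at least order $N^2$ iterations. Corresponding bounds follow for coupling from the past.

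*Key words and phrases.* Bayesian image restoration; Discrete Gaussian model; Gibbs sampler; Perfect simulation; Quantization; Wasserstein metric.

## 1. Introduction

Gibbs (2004) studied the convergence of the Gibbs sampler for two image models and reached quite different conclusions for them. With a continuous grey scale, her Wasserstein bound is of order $(1+\gamma^2\sigma^2)N\log N$ for every value of the smoothing parameter $\gamma$. With two colours, her $O(N\log N)$ bound requires weak smoothing. Later work on the continuous model gave a total variation bound (Jovanovski 2014) and a perfect sampler (Huber 2007). A digital image lies between the two models, since it has some finite number $q$ of grey levels. In this paper we ask how large $q$ must be for the continuous bound to survive. We have not found this question in the literature.

The answer depends on the dimension. In the plane, a fixed multiple of $\gamma$ levels suffices for all data and all noise levels $\sigma$. In dimension $d\ge3$ the number required grows with the noise. On large tori we identify it as
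$$q_c=\frac{\gamma}{\pi}\sqrt{\frac{\log(\gamma\sigma)}{G}},\qquad G=\int_{[-\pi,\pi]^d}\frac{1}{\sum_{j=1}^d(2-2\cos p_j)}\,\frac{dp}{(2\pi)^d},\tag{1.1}$$
up to a factor tending to one as $\gamma\sigma\to\infty$. For $d=3$, $G=0.2527\ldots$. Our lower bounds are for even $q$ on tori of even side, and for $d\ge3$ they assume $\log(\gamma\sigma)\le\gamma^2/(16G)$. In the plane we determine the order of the threshold but not its constant.

The form of the answer has a heuristic explanation. Quantization acts on the local average grey level as a periodic potential of strength about $\exp(-2\pi^2v)$, where $v$ is the variance of a pixel in units of the level spacing. The data supply a restoring force of relative strength $(\gamma\sigma)^{-2}$. The sampler is trapped when the first exceeds the second. For $d\ge3$ we have $v\approx Gq^2/\gamma^2$, which gives (1.1). In the plane $v$ is itself proportional to $\log(\gamma\sigma)$, and $\sigma$ drops out.

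The posterior is a discrete Gaussian model with a mass, an arbitrary external field, a floor and a ceiling. The closest earlier results concern equilibrium without some of these features. Fröhlich and Spencer (1981) proved that the planar model is rough at high temperature; see Kharash and Peled (2017) for an exposition. Garban and Sepúlveda (2020) made the resulting lower bounds on variances uniform over shifts of the lattice. We need upper bounds, with the exact leading constant. For $d=3$, Göpfert and Mack (1982) identified the exponentially small screening mass that underlies (1.1). Mihailescu and Peled (2026) treat uniqueness and decay of correlations for centred height models. Spectral gaps for a hierarchical version were found by Bauerschmidt and Bodineau (2020).

Section 2 reduces convergence to covariance bounds, following the localization method of Chen and Eldan (2022) and Bauerschmidt and Dagallier (2024). It also shows that a single-site argument gives a sufficient condition of order $\gamma\sqrt{\log(2+\gamma\sigma)}$ on any graph of bounded degree. Section 3 removes the logarithm in the plane. Section 4 shows that it cannot be removed for $d\ge3$ and finds the constant. Perfect simulation is discussed in Section 5.

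## 2. Convergence from Covariance Bounds

### 2.1. The Model and Algorithm.

Let $\Lambda$ be a graph of $N$ pixels, each with at most $n$ neighbours. Given data $y\in\mathbb R^\Lambda$, the posterior on $\{0,\frac1{q-1},\dots,1\}^\Lambda$ is
$$\mu(x)\propto\exp\Big\{-\frac1{2\sigma^2}\sum_i(x_i-y_i)^2-\frac{\gamma^2}2\sum_{\langle i,j\rangle}(x_i-x_j)^2\Big\}.\tag{2.1}$$
One iteration resamples a uniformly chosen pixel from its full conditional. Write $P$ for the transition matrix, $TV$ for total variation distance, and $W$ for the Wasserstein metric based on $\sum_i|x_i-x_i'|$. Then $TV/(q-1)\le W\le N\,TV$. The *mixing time* is the first $T$ at which $TV(P^T(x,\cdot),\mu)\le1/4$ for all $x$.

We say that the sampler *converges at the continuous rate*, with constant $C$, if for every $y$, every initial state and every $\epsilon\in(0,1)$, both distances to $\mu$ are at most $\epsilon$ whenever
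$$T\ge C(1+\gamma^2\sigma^2)\,N\log\frac{N(2+\gamma)}{\epsilon}.\tag{2.2}$$
Apart from the $\gamma$ inside the logarithm, this has the order of Theorem 3.1 of Gibbs (2004).

We work with the integer variables $\phi=(q-1)x$ and put
$$\beta=\frac{\gamma^2}{(q-1)^2},\qquad m_0=\frac1{\gamma^2\sigma^2}.$$
A *lattice Gaussian* with positive definite precision $Q$ and field $h$ is a probability measure with weights $\exp\{-\frac12\langle\phi,Q\phi\rangle+\langle h,\phi\rangle\}$ on a product of finite or infinite intervals of $\mathbb Z$. It is *ferromagnetic* if $Q_{ij}\le0$ for $i\ne j$. Let $L$ be the graph Laplacian, and let $L_U$ be that of the subgraph induced by $U\subseteq\Lambda$. The posterior has precision $\beta(L+m_0)$.

Let $\Sigma^U_{m,h}$ be the covariance matrix of the lattice Gaussian on $\{0,\dots,q-1\}^U$ whose precision is the principal submatrix of $\beta(L+m)$ on $U$. Define
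$$K(m)=\beta\sup_h\|\Sigma^\Lambda_{m,h}\|,$$
where $\|\cdot\|$ is the operator norm. Between matrices, $\le$ is the entrywise order and $\preceq$ is the order of quadratic forms.

### 2.2. The Convergence Result.

**Theorem 2.1.** *There are $\beta_0,C>0$, depending only on $n$, with the following property. Let $m_1=\min(m_0,1)$. If $\beta\le\beta_0$ and*
$$\int_{m_1}^1K(m)\,dm\le2+\log(1/m_1),\tag{2.3}$$
*then the sampler converges at the continuous rate with constant $C$.*

We use two classical facts about ferromagnetic weights taken against a product of one-site measures.

* *FKG inequality* (Fortuin, Kasteleyn and Ginibre 1971). Increasing functions are positively correlated, and the measure is stochastically increasing in $h$.
* *Griffiths inequalities* (Ginibre 1970, Sylvester 1976). Let $D$ be a sample, with $h=0$ and even one-site measures. Then $\mathbf E[D_iD_j]$ is nonnegative and increases with the couplings. Neither it nor $\Pr(|D_i|\ge s)$ increases when the weight is multiplied by a non-increasing function of some $|D_l|$.

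For $\xi\in\mathbb R^U$, give $D\in\mathbb Z^U+\xi$ the weight $e^{-\langle D,QD\rangle/2}$. Let $Z_Q(\xi)$ be the total weight and $A_Q(\xi)$ the covariance matrix. By Poisson summation, $Z_Q$ is a constant multiple of
$$\Theta_Q(\xi)=\sum_{k\in\mathbb Z^U}e^{-2\pi^2\langle k,Q^{-1}k\rangle}\cos2\pi\langle k,\xi\rangle .$$
Differentiating twice gives
$$A_Q=Q^{-1}+Q^{-1}H_QQ^{-1},\qquad H_Q=\nabla^2\log\Theta_Q.\tag{2.4}$$

The first lemma removes the ends of the grey scale. It uses duplicate variables, as in Lebowitz (1974).

**Lemma 2.2.** *Let $\phi,\phi'$ be independent samples from a ferromagnetic lattice Gaussian with precision $Q$ and covariance $\Sigma$, and let $\xi=(\phi+\phi')/2$. If $Q'$ is positive definite and $Q-Q'$ is a nonnegative diagonal matrix, then*
$$0\le\Sigma\le2\,\mathbf E A_{2Q'}(\xi).$$
*Also, $\mathbf E\cos2\pi\langle k,\xi\rangle\ge0$ for every integer vector $k$.*

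*Proof.* Put $D=(\phi-\phi')/2$, so that $\Sigma_{ij}=2\mathbf E[D_iD_j]$. Given $\xi$, the vector $D$ has weight $e^{-\langle D,QD\rangle}$ on $\mathbb Z^U+\xi$, with each coordinate restricted to a symmetric interval. Since $\xi$ has half-integer or integer entries, the one-site measures are even. By the Griffiths inequalities, removing the restrictions and lowering the diagonal can only increase $\mathbf E[D_iD_j\mid\xi]$. The last expectation in the lemma equals $(\mathbf E(-1)^{\langle k,\phi\rangle})^2$. $\square$

The next lemma is a covariance estimate of Dobrushin type (compare Föllmer 1982).

**Lemma 2.3.** *Let $L'$ be the Laplacian of a weighted graph with degrees at most $n$. Let $M$ be diagonal with entries at least $m\in(0,1]$. Suppose that $\beta(n+1)\le1$ and*
$$\delta:=(n+1)e^{-5/(\beta(n+1))}<m.$$
*Then every lattice Gaussian with precision $\beta(L'+M)$ satisfies $\Sigma\le\beta^{-1}(L'+m-\delta)^{-1}$. This remains true if some coordinates range over $\mathbb R$ with Lebesgue measure.*

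*Proof.* Consider one integer coordinate with precision at least $p$, where $p\le1$. The series for $\Theta_{2p}$ gives $H_{2p}\le80e^{-\pi^2/p}$. By Lemma 2.2 and (2.4), the variance is at most
$$\frac1p+\frac{40}{p^2}e^{-\pi^2/p}\le\frac{1+e^{-5/p}}p.$$
The bound is immediate for a real coordinate. Taking $p=\beta(L'_{ii}+m)$ shows that the conditional variance of $\phi_i$, given the other coordinates, is at most $v_i=1/(\beta(L'_{ii}+m-\delta))$.

The conditional mean of $\phi_i$ is a function of $S_i=\beta\sum_{l\ne i}|L'_{il}|\phi_l$, with derivative in $[0,v_i]$. The FKG inequality therefore gives $\Sigma_{ij}\le v_i\mathbf 1_{\{i=j\}}+v_i\operatorname{Cov}(S_i,\phi_j)$. This says that $\beta(L'+m-\delta)\Sigma\le I$. Now multiply by the entrywise nonnegative inverse. $\square$

We also use stochastic localization (Eldan 2013, Chen and Eldan 2022). Let $\phi$ be a sample from a lattice Gaussian $\nu$ of finite support and precision $Q$. For $J\succeq0$, observe $sJ\phi+J^{1/2}B_s$, where $B$ is an independent Brownian motion. The conditional law $\nu_s$ is a lattice Gaussian with precision $Q+sJ$ and a random field, and $\mathbf E\nu_s=\nu$. Let $\Sigma_s$ be its covariance. For $f>0$, let $\Delta_s$ be the change in its mean when it is reweighted by $f$. Then
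$$\frac d{ds}\mathbf E\Sigma_s=-\mathbf E[\Sigma_sJ\Sigma_s],\qquad\frac d{ds}\mathbf E\operatorname{Ent}_{\nu_s}f=-\frac12\mathbf E\big[\nu_s(f)\,|J^{1/2}\Delta_s|^2\big].\tag{2.5}$$

**Lemma 2.4.** *Let $\kappa(m)$ be the supremum over $h$ of a submultiplicative norm of $\beta\Sigma^U_{m,h}$. For $0<m'<m$,*
$$1/\kappa(m')\ge1/\kappa(m)-(m-m').$$

*Proof.* With $J=\beta I$, (2.5) gives $\kappa(m')\le u(m'):=\kappa(m)+\int_{m'}^m\kappa(s)^2ds$. Hence $(1/u)'=\kappa^2/u^2\le1$. Integrate from $m'$ to $m$. $\square$

*Proof of Theorem 2.1.* Suppose that a lattice Gaussian has covariance of norm at most $k$ for every field. Its centred log-Laplace transform is then at most $k|h|^2/2$. So any change of measure that moves the mean by $\Delta$ has relative entropy at least $|\Delta|^2/(2k)$. By (2.5), $\mathbf E\operatorname{Ent}_{\nu_s}f$ decays at relative rate at most $k\|J\|$.

We localize the posterior in two stages. First use $J=\beta I$ until the mass reaches $\max(m_0,1)$. By (2.3), the entropy falls by a factor of at most $e^2/m_1$. Then use $J=\beta(nI+\mathrm{Adj})$ for unit time, where $\mathrm{Adj}$ is the adjacency matrix. Here $\|J\|\le2\beta n$. For small $\beta$, Lemma 2.3 with $L'=(1-s)L$ and $m=1$ gives $k\le2/\beta$. The entropy falls by a further factor of at most $e^{4n}$.

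The final measure is a product, so its entropy is at most the sum of the averaged one-site conditional entropies. Each of these is concave in the measure, because
$$\nu(\operatorname{Ent}_if)=\inf_g\nu\big(f\log(f/g)-f+g\big),$$
with the infimum over positive $g$ not depending on $\phi_i$. We conclude that
$$\operatorname{Ent}_\mu f\le C_1\sum_i\mu(\operatorname{Ent}_if),\qquad C_1=e^{2+4n}/m_1.$$
By convexity, each iteration multiplies the relative entropy with respect to $\mu$ by at most $1-1/(C_1N)$.

It remains to bound the initial entropy independently of $y$. Let $\lambda$ be the product measure given by (2.1) with $\gamma=0$. Each full conditional is at most $e^{n\gamma^2/2}$ times the corresponding marginal of $\lambda$, and $\mu\ge e^{-Nn\gamma^2/4}\lambda$. Condition on a sequence of updated sites that includes every pixel. Considering the last update of each pixel shows that the resulting law is at most $e^{Nn\gamma^2}\mu$.

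Every pixel is updated within $\lceil N\log(2N/\epsilon)\rceil$ iterations with probability at least $1-\epsilon/2$. Pinsker's inequality now gives (2.2) for $TV$. Replacing $\epsilon$ by $\epsilon/N$ gives it for $W$. $\square$

Lemma 2.3 alone gives (2.3) when $\delta\le m_1/2$. Thus $q-1\ge C(n)\gamma\sqrt{\log(2+\gamma\sigma)}$ suffices on every graph.

For lower bounds we take $q$ even and $y\equiv1/2$. Then $D=\phi-(q-1)/2$ has weight $\exp\{-\frac\beta2\langle D,(L+m_0)D\rangle\}$ on half-integers of modulus at most $(q-1)/2$. Its average $\bar D$ has mean zero and changes by at most $q/N$ in one iteration. The spectral gap is therefore at most $q^2/(N^2\mathbf E\bar D^2)$. By the usual comparison of mixing and relaxation times (Levin and Peres 2017, Chapter 12),
$$\liminf_{N\to\infty}\mathbf E\bar D^2>0\quad\text{implies a mixing time of at least }cN^2\text{ for large }N.\tag{2.6}$$

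## 3. Restoring a Planar Image

### 3.1. The Convergence Result.

In this section $|\cdot|$ is the maximum norm on $\mathbb R^2$. A *planar grid* is a finite subset of $\mathbb Z^2$ with any set of edges of length at most 2, so we may take $n=24$. This covers the four- and eight-neighbour structures on regions of any shape. It also covers tori, by folding each coordinate.

**Theorem 3.1.** *(a) There is an absolute constant $C$ such that, if $q-1\ge C\gamma$, the sampler on any planar grid converges at the continuous rate with constant $C$, for every $\sigma>0$.*

*(b) Let $q$ be even, $q-1\le3\gamma/4$ and $y\equiv1/2$. For every $\sigma>0$, the mixing time on all sufficiently large nearest-neighbour square tori is at least $cN^2$, with $c>0$ independent of $N$.*

The proof uses two lemmas. The first shows that $\Theta_Q$ is almost unchanged when all grey levels are shifted together. It adapts the charge expansion and spin waves of Fröhlich and Spencer (1981) to positive mass, where charged terms do not vanish and must be estimated.

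**Lemma 3.2.** *There are absolute constants $c_1,C,m_*,\beta_0>0$ such that the following holds. Let $B$ be a planar grid, $\beta\le\beta_0$, $0<m\le m_*$ and $Q=2\beta(L_B+m)$. For every $\xi$, all entries of $H_Q(\xi)\mathbf 1$ have modulus at most $C|B|\,m^{c_1/(3\beta)}$.*

*Proof.* Put $a=c_1/\beta$ and $r_{j+1}=r_j^{3/2}$. We choose $r_0$ large, then $c_1$ small, then $\beta_0$ small, and take $m_*\le r_0^{-2}$. The constants $C$ below do not depend on these choices. Let $j_*$ be the largest index with $r_{j_*}^2\le1/m$, so that $r_{j_*}>m^{-1/3}$.

A *factor* is a function
$$1+u\,e^{-\|\rho\|_1}\cos2\pi\langle\rho,\cdot\rangle,$$
with weight $u\ge0$ and $\rho\in\mathbb Z^B\setminus\{0\}$. It is *neutral* if $\sum_i\rho_i=0$. Each factor carries a *skeleton* $\Gamma\subset\mathbb Z^2$, which contains the support of $\rho$ and is connected by steps of length one. The factor is *$r$-light* if
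$$u\le r^{-a(1+|\Gamma|/r)}.$$

Let $\mathcal N_V$ denote convolution with the centred normal law of covariance $V$. We proceed in stages $j=0,\dots,j_*-1$. Before stage $j$, the function $\Theta_Q$ will be a convex combination of terms $\mathcal N_V\Phi$. In each term $V\succeq0$, and $\Phi$ is a product of factors with disjoint supports. Each factor is either *frozen*, in which case it is neutral with $u\le1$, or *active* and $r_j$-light.

To start, let $v=1/(200\beta)$, so that $vI\preceq Q^{-1}/2$. Comparing Fourier coefficients,
$$\Theta_Q=\mathcal N_{Q^{-1}-vI}\prod_{i\in B}\ \sum_{k\ge1}2^{-k}\big(1+2^{k+1}e^{-2\pi^2vk^2}\cos2\pi k\xi_i\big).$$
These factors have one-point skeletons and weights at most $e^{-v}\le r_0^{-2a}$. They are all declared active.

We describe stage $j$ for one term. Write $r=r_j$, $s=r^{3/2}/10$ and $b_j=r^{5/4}$.

*Thinning.* With $p=s^{-2}$ we use the identity
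$$\begin{aligned}(1+t_1\cos\theta_1)(1+t_2\cos\theta_2)={}&(1-2p)\Big(1+\frac{t_1\cos\theta_1}{1-2p}\Big)+p\Big(1+\frac{t_2\cos\theta_2}p\Big)\\&+\frac p2\sum_\pm\Big(1+\frac{t_1t_2}p\cos(\theta_1\pm\theta_2)\Big).\end{aligned}$$
Call the active factors *pieces*. We insert them one at a time into a list whose supports are kept more than $s$ apart. While the entering factor is within $s$ of a listed factor, apply the identity with the listed factor in position 1. In each resulting term one of three things happens:

1. The entering factor disappears, and the listed weight is multiplied by $(1-2p)^{-1}$.
2. The listed factor disappears, and the entering weight is multiplied by $1/p$.
3. The two merge, with weight $u_1u_2/p$, and the merged factor continues as the entering one. Their skeletons are joined by a path of at most $s$ sites.

An entering factor with no remaining conflict joins the list. Listed factors are already separated from each other, so every conflict involves the support of the piece being inserted.

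The $s$-neighbourhood of a skeleton $\Gamma$ is covered by $C(1+|\Gamma|/s)$ squares of diameter $s$. A piece therefore meets at most this many listed factors on entry, and we charge the resulting multipliers $1/p$ to it. We charge a multiplier $(1-2p)^{-1}$ to a piece of the listed factor that lies within $s$ of the piece being inserted. Since supports are disjoint, each piece is charged in this way at most $Cs^2(1+|\Gamma|/s)$ times.

A piece with skeleton $\Gamma$ is thus charged at most $r^{C(1+|\Gamma|/r)}$ in total. Consider a surviving factor made of $l$ pieces whose skeletons have total size $Xr$. Once $a\ge10C$, it satisfies
$$u\le r^{-0.9a(l+X)},\qquad|\Gamma|\le Xr+(l-1)s.$$
If $l\ge2$ or $X\ge1$, then
$$\tfrac32\big(1+\tfrac{l-1}{10}+Xr^{-1/2}\big)\le0.9(l+X),$$
so the factor is $r_{j+1}$-light. It stays active.

Every other survivor has $u\le1$ and $|\Gamma|<r$, and we call it *small*. Choose a point $x_\rho$ in its support and *mark* the square of radius $b_j$ about $x_\rho$. These centres are more than $s$ apart. Small neutral factors are frozen. It remains to damp the small factors that are not neutral.

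*Damping.* Define a map $F_j$ of $\mathbb R^2$ as follows. Within distance $s/2$ of each centre marked at stage $j$, it is radial about that centre. It sends radii up to $2b_j$ to zero and maps $[2b_j,s/2]$ linearly onto $[0,s/2]$. Elsewhere it is the identity. It moves points by at most $2b_j$ and has Lipschitz constant at most $1+Cr_j^{-1/4}$.

It follows that $\Psi_j=F_{j-1}\circ\dots\circ F_0$ is 2-Lipschitz and moves points by at most $r_j$. (We take $\Psi_0$ to be the identity.) Moreover, $\Psi_j$ is constant on every square marked at a stage $i<j$. Indeed, $\Psi_i$ maps that square into the concentric square of radius $2b_i$, which $F_i$ collapses.

Let $\chi(t)$ equal 1 for $t\le2r$ and 0 for $t\ge b_j/2$, and let it be linear in $\log t$ between. For a small non-neutral $\rho$, put
$$g_\rho(x)=\chi(|\Psi_j(x)-x_\rho|).$$
This function equals 1 on the support of $\rho$. Its support, and all edges touching its support, lie in the marked square of $\rho$. Its increment along an edge at $x$ is at most $C/(\max(r,|x-x_\rho|)\log r)$. Hence
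$$\langle g_\rho,L_Bg_\rho\rangle\le C/\log r,\qquad\|g_\rho\|_2^2\le9b_j^2.\tag{3.1}$$

Also $\langle g_\rho,\rho'\rangle=0$ for every other factor $\rho'$. For a factor frozen earlier, this holds because $\rho'$ is neutral and $g_\rho$ is constant on its support. For the remaining factors it holds because the supports are disjoint.

Put $v_\rho=a\log r$. We subtract $v_\rho g_\rho g_\rho^\top$ from $V$ and carry out that part of the convolution. Only the factor $\rho$ changes. Its weight is multiplied by at most $e^{-2\pi^2v_\rho}\le r^{-3a}$, which makes it $r_{j+1}$-light. This completes the stage.

*The covariance suffices.* We must check that $V$ remains nonnegative definite. It is enough that $\sum v_\rho g_\rho g_\rho^\top\preceq Q^{-1}/2$, with the sum over all dampings in the history of a term. Equivalently, the Gram matrix of the vectors $\sqrt{v_\rho}\,g_\rho$ in the form $Q$ must have norm at most $1/2$.

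These vectors are orthogonal in the form $L_B$. Within a stage their marked squares are disjoint, and a later vector is constant on each earlier marked square. By (3.1), the part of the Gram matrix coming from $2\beta L_B$ has norm at most $Cc_1$. By disjointness within stages and the Cauchy–Schwarz inequality across stages, the part coming from $2\beta mI$ has norm at most
$$2\beta m\sum_{j<j_*}9b_j^2\,a\log r_j\le Cc_1\,m\,r_{j_*}^2\le Cc_1.$$
The requirement therefore holds for small $c_1$.

*Conclusion.* After the last stage, all weights are at most 1 and all non-neutral factors have weight at most $m^{a/3}$. Put $\varepsilon=|B|m^{a/3}$, and write $\partial_{\mathbf 1}$ for the derivative in the direction $\mathbf 1$. Neutral factors are constant in that direction. Supports are disjoint, and $e^{-\|\rho\|_1}$ absorbs powers of $\|\rho\|_1$. So each final product satisfies
$$|\partial_i\Phi|\le C\Phi,\qquad|\partial_{\mathbf 1}\Phi|\le C\varepsilon\Phi,\qquad|\partial_i\partial_{\mathbf 1}\Phi|\le C\varepsilon\Phi.$$
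Convolution and convex combination preserve these inequalities, so they hold for $\Theta_Q$. This gives $|\partial_i\partial_{\mathbf 1}\log\Theta_Q|\le C\varepsilon$. $\square$

### 3.2. Grids of Arbitrary Size.

Lemma 3.2 is useful when $|B|$ is at most a power of $1/m$. An induction on the mass removes this restriction.

**Lemma 3.3.** *If $\beta$ is at most an absolute constant, then $K(m)\le1/m+1$ for all $m\in(0,1]$ on every planar grid.*

*Proof.* Define
$$K_\lambda(m)=\beta\sup_{U,h}\ \max_i\sum_j(\Sigma^U_{m,h})_{ij}\,e^{\lambda|i-j|}.$$
The weighted row-sum norm is submultiplicative, and $K\le K_0$. We decrease $m_*$ as needed below and then take $\beta$ small.

Applying $L_U+m-\delta$ to the function $j\mapsto e^{\lambda|i-j|}$ and using Lemma 2.3 gives
$$K_\lambda(m)\le\big(m-\delta-24(e^{2\lambda}-1)\big)^{-1}$$
whenever the right side is positive. This proves $K_0(m)\le1/m+1$ on $[m_*,1]$. It also proves, at $m=m_*$, that
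$$K_{m^2}(m)\le1.1/m.\tag{3.2}$$

Assume (3.2) for some $m\le m_*$, and let $m'\in[m/2,m]$. Lemma 2.4 gives
$$K_{m^2}(m')\le11/(9m').\tag{3.3}$$
Fix $U$, $h$ and $i\in U$. Let $B$ consist of the pixels of $U$ within distance $R=\lceil m'^{-3}\rceil$ of $i$, so that $|B|\le m'^{-7}$. With $f=\mathbf E[\phi_i\mid\phi_{U\setminus B}]$,
$$\sum_{j\in U}\operatorname{Cov}(\phi_i,\phi_j)=\mathbf E\sum_{j\in B}\operatorname{Cov}(\phi_i,\phi_j\mid\phi_{U\setminus B})+\operatorname{Cov}\Big(f,\sum_{j\in U}\phi_j\Big).$$

For the first term, apply Lemma 2.2, (2.4) and Lemma 3.2 with $Q=2\beta(L_B+m')$. The matrix $Q^{-1}$ is nonnegative, with row sums $1/(2\beta m')$. So $\beta$ times the first term is at most
$$\frac1{m'}+\frac{C\,m'^{\,c_1/(3\beta)-7}}{2\beta m'^2}\le\frac1{m'}+\frac12.$$

For the second term, $f$ depends on at most $(2R+5)^2$ pixels. By (3.3), its derivative in each lies between 0 and $48e^{-m^2(R-2)}/m'$. These bounds sum to at most $m'^2$. By the FKG inequality, $\beta$ times the second term is at most $m'^2K_0(m')$.

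Thus $K_0(m')\le1/m'+1/2+m'^2K_0(m')$, which gives $K_0(m')\le1/m'+1$. At $m'=m/2$, Hölder's inequality yields
$$K_{m'^2}(m')\le K_{m^2}(m')^{1/4}K_0(m')^{3/4}\le\frac{(11/9)^{1/4}(1+m')^{3/4}}{m'}\le\frac{1.1}{m'}.$$
This is (3.2) at $m/2$, and the induction is complete. $\square$

*Proof of Theorem 3.1.* Part (a) follows from Lemma 3.3 and Theorem 2.1.

For (b), condition on the moduli $|D_i|\ge1/2$. The signs form a zero-field Ising model with couplings at least $\beta/4\ge4/9$. This exceeds the critical value $\frac12\log(1+\sqrt2)$. By the Griffiths inequalities, $\mathbf E\bar D^2$ is at least one quarter of the mean square magnetization of the Ising model with coupling $4/9$. That quantity stays bounded away from zero on large tori, by long-range order in the planar Ising model. Now apply (2.6). $\square$

## 4. Results for Images in Three or More Dimensions

Now let $\Lambda=(\mathbb Z/\ell\mathbb Z)^d$ with nearest-neighbour edges and $d\ge3$. Let $q_c$ and $G$ be given by (1.1).

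**Theorem 4.1.** *Fix $d\ge3$ and $\alpha\in(0,1)$. The following hold whenever $\gamma\sigma$ exceeds a constant depending only on $d$ and $\alpha$.*

*(a) If $q-1\ge(1+\alpha)q_c$ and $\ell\ge\ell_0(d,\alpha)$, the sampler converges at the continuous rate, with a constant depending only on $d$.*

*(b) Suppose that $q$ is even, $q-1\le(1-\alpha)q_c$, $\log(\gamma\sigma)\le\gamma^2/(16G)$ and $y\equiv1/2$. For all sufficiently large even $\ell$, the mixing time is at least $cN^2$, with $c>0$ independent of $N$.*

Both parts rest on the fact that the largest nonconstant Fourier coefficients of $\Theta_Q$ come from single unit charges. Call a set *$r$-connected* if it is connected by steps of length at most $r$. For vectors $k$, we write $|k|$ for the Euclidean norm.

**Lemma 4.2.** *For $\theta\in(0,1)$ there are $\eta\in(0,1)$ and $r$ such that the following holds for all large $\ell$ and $\tau$, with thresholds depending only on $d$ and $\theta$. Put*
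$$\mathcal G=(L+\eta)^{-1},\qquad w_k=e^{-\tau\langle k,\mathcal Gk\rangle},\qquad\zeta=e^{-(1-\theta)G\tau}.$$
*Let $\mathcal K$ be the set of nonzero $k\in\mathbb Z^\Lambda$ with $r$-connected support. For every pixel $i$, and every $B\subseteq\Lambda$ with $|B|\zeta\le1$,*
$$\sum_{k\in\mathcal K,\ k_i\ne0}e^{|k|^2}w_k\le\zeta,\qquad\sum_{k\in\mathbb Z^B\setminus(\mathcal K\cup\{0\})}e^{|k|^2}w_k\le(|B|\zeta)^2.\tag{4.1}$$

*Proof.* Simple random walk in $d\ge3$ has return probability less than $1/2$, so $G<1/d$. Let $g_0$ be the diagonal entry of $\mathcal G$ and $g_1$ its entry between neighbours. By the maximum principle, all off-diagonal entries lie in $[0,g_1]$. As $\ell\to\infty$ and then $\eta\to0$, we have $g_0\to G$ and $g_0-g_1\to1/(2d)$.

For $|k|^2=1,2,3$ respectively, $\langle k,\mathcal Gk\rangle$ is at least $g_0$, $2(g_0-g_1)$ and $3g_0-4g_1$. These tend to $G$, $1/d$ and $2/d-G$. For $|k|^2\ge4$ use $\mathcal G\succeq I/(4d+\eta)$. We can therefore fix $\eta$ so that, for large $\ell$ and all $k\ne0$,
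$$\langle k,\mathcal Gk\rangle\ge\max\{(1-\theta/4)G,\ |k|^2/(5d)\}.$$

Choose $r$ so that the entries of $\mathcal G$ at distance greater than $r$ have row sums at most $\theta/(20d)$. Split $k$ into its $r$-connected components $k^{(j)}$. Then
$$\langle k,\mathcal Gk\rangle\ge(1-\theta/4)\sum_j\langle k^{(j)},\mathcal Gk^{(j)}\rangle\ge\sum_j\Big((1-\theta)G+\frac{\theta|k^{(j)}|^2}{20d}\Big).$$
At most $C(d,r)^s$ elements of $\mathcal K$ have $k_i\ne0$ and $|k|^2=s$. This gives the first bound for large $\tau$. Since the estimate factorizes over components, the second sum is at most $\sum_{l\ge2}(|B|\zeta)^l/l!$. $\square$

Lemma 2.2 doubles the precision. A direct estimate would therefore give an error of order $\sqrt z$, where $z=e^{-2\pi^2G/\beta}$, and would miss $q_c$ by a factor of $\sqrt2$. The next lemma avoids this loss by showing that the first-order term has a favourable sign.

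**Lemma 4.3.** *Let $\theta\in(0,1/2)$, with $\eta$ as in Lemma 4.2. For all small $\beta$ and large $\ell$, with thresholds depending only on $d$ and $\theta$,*
$$K(\eta)\le1/\eta+z^{1-2\theta}.$$

*Proof.* Constants here depend on $d$ and $\theta$. Let $Q=2\beta(L+\eta)$ and $\tau=\pi^2/\beta$. Then the $w_k$ are the Fourier coefficients of $\Theta_Q$, and $\zeta^2=z^{1-\theta}$. For $\xi\in\frac12\mathbb Z^\Lambda$ put
$$F(\xi)=-4\pi^2\sum_{k\in\mathcal K}w_k\cos(2\pi\langle k,\xi\rangle)\,kk^\top.$$
We claim that
$$\big\|A_Q(\xi)-Q^{-1}-Q^{-1}F(\xi)Q^{-1}\big\|\le\beta^{-C}\zeta^2.\tag{4.2}$$

By symmetry it suffices to bound absolute row sums. Put $R=\lceil\beta^{-2}\rceil$, and call a quantity *negligible* if it is $O(e^{-c/\beta^2})$. The entries of $\beta A_Q$, $\beta Q^{-1}$ and $F$ decay exponentially with distance, uniformly in $\beta$. For $A_Q$ this is Lemma 2.3, and for $F$ it follows from (4.1). In row $i$, the columns at distance more than $R$ therefore contribute negligibly.

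Let $j$ be within $R$ of $i$, and let $B$ be the ball of radius $2R$ about $i$. Let $D$ be the field on $\mathbb Z^\Lambda+\xi$ with covariance $A_Q(\xi)$. Let $\tilde D$ have the same weight, but with the coordinates outside $B$ ranging over $\mathbb R$. Both fields are centred. Lemma 2.3 applies to all their exponential tilts, so their coordinates have fourth moments $O(\beta^{-2})$.

The two fields have the same conditional law in $B$ given the outside. Sample the outside values independently. By the FKG inequality, the two conditional laws can be coupled below a third, whose outside values are the coordinatewise maxima. By Lemma 2.3, the conditional means at $i$ and $j$ have negligible derivatives in the outside values. Hence $\mathbf E|D_i-\tilde D_i|$ and $\mathbf E|D_j-\tilde D_j|$ are negligible. By Hölder's inequality, so is $\mathbf E[D_iD_j]-\mathbf E[\tilde D_i\tilde D_j]$.

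Formula (2.4) holds for $\tilde D$, with $\Theta_Q$ replaced by its partial sum $\tilde\Theta$ over $k\in\mathbb Z^B$. Let $F_B$ be the corresponding partial sum of $F$. At $\xi$ the gradient of $\tilde\Theta$ vanishes. By (4.1), entrywise,
$$\tilde\Theta=1+O(|B|\zeta),\qquad F_B=O(\zeta),\qquad\nabla^2\tilde\Theta=F_B+O(|B|^2\zeta^2).$$
So $\nabla^2\log\tilde\Theta=F_B+O(|B|^2\zeta^2)$.

The rows of $F-F_B$ within distance $R$ of $i$ involve only vectors with $|k|^2\ge R/r$, and are negligible by (4.1). Its other rows make a negligible contribution to entry $(i,j)$ because $Q^{-1}$ decays. Summing over $j$ proves (4.2).

Now let $\xi$ be the random vector of Lemma 2.2. The last assertion of that lemma gives $\mathbf EF(\xi)\preceq0$. Entrywise domination of nonnegative matrices implies domination of their norms, so
$$\|\Sigma^\Lambda_{\eta,h}\|\le2\|\mathbf EA_Q(\xi)\|\le\frac1{\beta\eta}+2\beta^{-C}z^{1-\theta}.$$
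For small $\beta$ this gives the result. $\square$

*Proof of Theorem 4.1(a).* The hypothesis says that $z\le m_0^{(1+\alpha)^2}$. In particular, $\beta$ is small when $\gamma\sigma$ is large. Choose $\theta$ with $(1-2\theta)(1+\alpha)\ge1$, so that $z^{1-2\theta}\le m_0^{1+\alpha}\le m_0/2$.

Lemmas 4.3 and 2.4 give $K(m)\le1/(m-m_0/2)$ for $m_0\le m\le\eta$. Lemma 2.3 gives $K(m)\le1/m+1$ on $[\eta,1]$. Thus (2.3) holds, and Theorem 2.1 applies. $\square$

For part (b) we quote two results.

* *Monotonicity* (Regev and Stephens-Davidowitz 2017). If $0\prec Q\preceq Q'$, then for every $\xi$,
$$Z_{Q'}(\xi)/Z_{Q'}(0)\le Z_Q(\xi)/Z_Q(0)\le1.$$
* *Infrared bound* (Fröhlich, Simon and Spencer 1976). On a torus of even side, the field $D$ of (2.6) satisfies $\mathbf E\langle f,D\rangle^2\le\beta^{-1}\langle f,L^+f\rangle$ whenever $\sum_if_i=0$. Here $L^+$ is the pseudoinverse.

*Proof of Theorem 4.1(b).* By (2.6), it suffices to keep $\mathbf E\bar D^2$ away from zero as $\ell\to\infty$. If $\beta\ge2$, the infrared bound gives $\liminf\mathbf E\bar D^2\ge1/4-G/2>0$. Assume from now on that $\beta<2$.

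Put
$$\beta_1=\frac{\pi^2G}{(1-\alpha)^2\log(\gamma\sigma)},\qquad z_1=e^{-2\pi^2G/\beta_1}=m_0^{(1-\alpha)^2},\qquad b=\lfloor z_1^{-7/(8d)}\rfloor.$$
The hypothesis gives $\beta\ge\beta_1$. Below, $o(1)$ refers to $\gamma\sigma\to\infty$, and $\ell$ is taken large after all other parameters are fixed.

*One block.* Let $B$ be a cube of side $b$, and let $\Pi_B$ be the orthogonal projection onto constants on $B$. Put $Q_B=\beta_1L_B+b^{-d}\Pi_B$. We use Lemma 4.2 with $\theta=1/8$ and $\tau=2\pi^2/\beta_1$, so that $|B|\zeta\le1$.

Since $Q_B\preceq\beta_1(L_B+\eta)$, we have $Q_B^{-1}\succeq\beta_1^{-1}\mathcal G|_B$. Hence $\Theta_{Q_B}(0)\le3$.

On the other hand, $(Q_B^{-1})_{ii}=1+(L_B^+)_{ii}/\beta_1$. The average $b^{-d}\operatorname{tr}L_B^+$ is a Riemann sum for the integral in (1.1), and it tends to $G$. Keeping only unit charges and applying Jensen's inequality,
$$\Theta_{Q_B}(0)-\Theta_{Q_B}(\tfrac12\mathbf 1)\ge\sum_{i\in B}e^{-2\pi^2(Q_B^{-1})_{ii}}\ge b^dz_1^{1+o(1)}.$$
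Therefore
$$Z_{Q_B}(\tfrac12\mathbf 1)/Z_{Q_B}(0)\le\exp\{-b^dz_1^{1+o(1)}\}.\tag{4.3}$$

*Many blocks.* Pack $M\ge N/(2b^d)$ disjoint cubes of side $b$ into $\Lambda$. Put $Q=\beta(L+m_0)$ and $Q'=Q+b^{-d}\sum_B\Pi_B$. Then $Q'$ dominates the direct sum of the $Q_B$ and of $\beta m_0I$ on the remaining pixels. By monotonicity, (4.3) and $Z_{Q'}(0)\le Z_Q(0)$,
$$Z_{Q'}(\tfrac12\mathbf 1)\le Z_Q(0)\exp\{-Mb^dz_1^{1+o(1)}\}.\tag{4.4}$$
Let $Z^*$ be the total weight of the posterior field $D$, and let $\bar D_B$ be its average over $B$. Jensen's inequality and translation invariance give
$$Z_{Q'}(\tfrac12\mathbf 1)\ge Z^*\exp\{-\tfrac M2\mathbf E\bar D_B^2\}.\tag{4.5}$$

*The ends of the grey scale.* Let $\psi$ be the centred lattice Gaussian on $\mathbb Z^\Lambda$ with precision $Q$. Since $\Theta_Q$ is largest at zero, $\mathbf Ee^{s\psi_i}\le\exp\{s^2(Q^{-1})_{ii}/2\}$. For large $\ell$ we have $(Q^{-1})_{ii}\le G/\beta$. Hence
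$$\Pr(|\psi_i|\ge q/2)\le2e^{-\gamma^2/(8G)}\le2m_0,$$
where the last step uses $\log(\gamma\sigma)\le\gamma^2/(16G)$. By the Griffiths inequalities, all the events $|\psi_i|<q/2$ occur together with probability at least $(1-2m_0)^N$.

On that event $\psi+\frac12\mathbf 1$ is an admissible value of $D$. Averaging the contributions of $\psi$ and $-\psi$ gives
$$Z^*\ge Z_Q(0)\,e^{-\beta m_0N/8}(1-2m_0)^N\ge Z_Q(0)\,e^{-5m_0N}.\tag{4.6}$$

*Long-range order.* Combine (4.4)–(4.6), and recall that $m_0=z_1^{(1-\alpha)^{-2}}$. We obtain
$$\mathbf E\bar D_B^2\ge2b^d\big(z_1^{1+o(1)}-10m_0\big)=z_1^{1/8+o(1)}.$$
By translation invariance, $\mathbf E\bar D_B^2=\mathbf E\bar D^2+\mathbf E(\bar D_B-\bar D)^2$. For large $\ell$, the infrared bound and the decay $O(|x|^{2-d})$ of the lattice Green function give
$$\mathbf E(\bar D_B-\bar D)^2\le Cb^{2-d}/\beta_1\le z_1^{7/24+o(1)}.$$
Since $7/24>1/8$, it follows that $\liminf_\ell\mathbf E\bar D^2>0$ when $\gamma\sigma$ is large. $\square$

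## 5. Application to Perfect Simulation

With inverse distribution function updates the sampler is monotone. Because its state space is finite, the chains started from the all-black and all-white images meet exactly. Coupling from the past (Propp and Wilson 1996) therefore applies without a tolerance.

**Corollary 5.1.** *Under the assumptions of Theorem 3.1(a) or 4.1(a), the expected coalescence time is at most*
$$C'(1+\gamma^2\sigma^2)\,N\log\big(Nq(2+\gamma)\big)$$
*for all data, where $C'$ depends only on the dimension. Under the assumptions of Theorem 3.1(b) or 4.1(b), it is at least $c'N^2$, with $c'>0$ independent of $N$.*

*Proof.* Choose $T$ from (2.2) with $\epsilon=1/(4(q-1))$. The two extreme chains are ordered, so their expected distance is the difference of their expected total grey levels. This is at most $2\epsilon$. Distinct states are at distance at least $1/(q-1)$. Each block of $T$ iterations thus produces coalescence with probability at least $1/2$, and the expected time is at most $2T$.

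For the lower bound, the coupling inequality and Markov's inequality show that the mixing time is at most four times the expected coalescence time, rounded up. $\square$
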